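# The Resolution Limit of Distribution-Free Local Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The local quantile of Jang and Candès is a quantile of $Y$ after the covariates are reweighted toward a point $x$. If the window around $x$ has probability $m$, inference at a prescribed $x$ requires $nm\gg1$. We determine what is possible when $x$ is drawn from the population and coverage is required under every distribution.

We introduce a finite-sample valid method that calibrates an arbitrary quantile model. For radial kernels in dimension $d$, with nearly equal window masses and no much heavier window, its length is the model's error plus
$$(n^2m)^{-1/4}+(n^3m^2)^{-1/4}+\frac{\min(d,n)}{n^2m},$$
up to logarithms. For $d\gtrsim\log n$, all three terms are unavoidable. Intervals can therefore shrink while almost every window is empty, down to $m\approx\max(n^{-3/2},d/n^2)$. For unequal window masses, the exponent $3/2$ becomes $1+1/(2r)$, where $r$ is the first degree at which a Christoffel function of the masses falls below the error level. The finest attainable resolution thus depends on the confidence level through its exponent.

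## 1 Introduction

### 1.1 Motivation

Consider the California housing data analyzed by Jang and Candès (2023). The target is the median house value among districts that resemble a given one. When resemblance is measured by location alone, small windows contain enough data. Once the age and size of houses are added, the windows thin out and the geographic bandwidth has to be enlarged. For an interval that must be valid at one prescribed district, there is no remedy, since observations outside the window say nothing about the target.

Now suppose that an analyst fits a model, reports an interval for every district, and wants 90% of the intervals to be correct. Many sparsely populated windows can jointly test the model, even if none can do so alone. This pooling has a limit. At bandwidth zero the target is the conditional quantile, for which distribution-free intervals cannot shrink (Medarametla and Candès, 2021).

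We ask where the limit lies, and how short the intervals can be before it is reached.

### 1.2 Problem statement

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be i.i.d. from $P$ on $\mathcal X\times\mathbb R$. We observe the first $n$ pairs and $X_{n+1}$. Fix $p\in(0,1)$ and a symmetric kernel $K:\mathcal X^2\to[0,1]$. Define the window mass, local distribution function and local quantile by
$$\mu(x)=\mathbb E K(x,X),\qquad Q_x(y)=\frac{\mathbb E[K(x,X)1\{Y\le y\}]}{\mu(x)},\qquad \theta(x)=\inf\{y:Q_x(y)\ge p\}.$$
Set $\theta(x)=0$ if $\mu(x)=0$. A kernel is *radial* if it is a nonincreasing function of distance. A *box kernel* is the indicator that the distance is at most $h$.

A possibly randomized interval $\widehat C$ is *valid* if
$$\mathbb P\{\theta(X_{n+1})\in\widehat C(X_{n+1})\}\ge1-\alpha\quad\text{for every }P.\tag{1}$$
This is the coverage notion of Barber (2020) and Lee and Barber (2021). It is weaker than coverage at each fixed $x$.

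We call $P$ a *noise law* if $Y$ is uniform on $[0,1]$ and independent of $X$. Then $\theta\equiv p$ and there is nothing to estimate, so any length is the price of (1). We write $|C|$ for the length of $C\cap[0,1]$.

### 1.3 Summary of key results

Section 2 introduces the Pooled Rejection method. It satisfies (1) for every kernel, covariate space and sample size (Theorem 2.1). We bound its length (Theorem 2.2) and show that the bound is minimax optimal up to logarithms, jointly in $n$, $m$ and $d$ (Theorem 2.3). For example, with one observation per window on average and $d\le n^{3/4}$, validity costs a length of about $n^{-1/4}$.

Section 3 finds the finest resolution at which intervals can shrink when window masses are unequal. In a simple example, the limit is $m\approx n^{-3/2}$ for 90% intervals and $m\approx n^{-5/4}$ for 95% intervals.

Section 4 presents the lower bounds on length. The one involving dimension holds at a single natural distribution, the uniform law on the sphere. Proofs are in Appendix A.

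### 1.4 Past/related works

**Distribution-free inference.** Jang and Candès (2023) give an efficient interval and a finite-sample valid interval at a fixed point. Finite-sample efficient procedures for bounded means, such as those studied by Ming et al. (2026), bear on the constants in that problem but cannot help in an empty window. Localized conformal methods (Hore and Barber, 2023; Conrad et al., 2026) concern prediction and calibrate on the observations near the test point.

The closest result is due to Lee and Barber (2021). For a conditional mean with $M$ equally likely covariate values, they obtain length $M^{1/4}/\sqrt n$ plus the model error, given a good hypothesized list of the support. This is our first term, with $m=1/M$. Their setting has disjoint windows whose locations are known. Our other two terms, and the exponents of Section 3, appear because windows overlap and the covariate distribution is unknown. Testing a model with two responses from the same group also appears in Lee, Barber and Willett (2023).

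**Nonparametric statistics and empirical Bayes.** Fourth-root rates for honest confidence sets go back to Li (1989). Coverage at most points, or on average, is studied by Cai, Low and Ma (2014) and by Armstrong, Kolesár and Plagborg-Møller (2022). Step 2 of our algorithm optimizes over a confidence set for a mixing distribution, as in Ignatiadis and Wager (2022).

**Distribution testing and high dimensions.** Batu and Canonne (2017) showed that testing uniformity on an unknown support requires triple collisions. This is the counterpart of the case $r=1$ in Section 3. Our lower bound there uses the moment-matching method of Raskhodnikova et al. (2009), Valiant (2011) and Wu and Yang (2019). Points that neighbor many others are known as hubs (Radovanović et al., 2010). We conceal them using a second-moment argument for Gaussian mixtures, of the kind in Banks et al. (2018).

## 2 Pooled Rejection method

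### 2.1 Method

The method takes a *pilot* $f_u(x)$, an estimate of the $u$-th quantile of $Q_x$ that is nondecreasing in $u$. The pilot is fixed or trained on separate data. Put $f_0=-\infty$ and $f_1=\infty$. The method also takes *centers* $x_1,\dots,x_k$, and returns intervals $[f_{\hat u_-}(x_i),f_{\hat u_+}(x_i)]$.

We run the rejection sampler of Jang and Candès at all centers at once, and use the result to establish three facts:

- Few windows have very small mass.
- The pilot is nearly right in most of the other windows.
- Covariate values too rare to have been sampled cannot spoil many windows.

To check the pilot we use a sign. Given $s$ responses at a center $x$, let $Z$ count those that are at most $f_u(x)$. With $U$ an independent uniform variable, the sign is $+1$ if
$$\mathbb P\{\mathrm{Bin}(s,u)<z\}+U\,\mathbb P\{\mathrm{Bin}(s,u)=z\}>1/2\quad\text{at }z=Z,$$
and $-1$ otherwise. Let $\gamma_{s,u}(q)$ be its mean when $Z\sim\mathrm{Bin}(s,q)$. This function is nondecreasing and vanishes only at $q=u$. The product of two independent signs has mean $\gamma_{s,u}(q)^2$, so errors at different centers cannot cancel.

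Write $F_j(y)=\mathbb P\{\mathrm{Poisson}(y)\ge j\}$.

---

**Algorithm 1: Pooled Rejection**

**Input:** $n$ observations, centers $x_1,\dots,x_k$, kernel $K$, pilot $f$, and levels $p$ and $0<\alpha_1<\alpha<1$. Set
$$\delta=\frac{\alpha-\alpha_1}4,\qquad \ell=\log\frac{7kn^3}{\delta},\qquad D=\sup_{z\in\mathcal X}\sum_{i=1}^kK(x_i,z).$$

**Process:**

1. Draw $M\sim\mathrm{Poisson}(n/2)$. If $M>n$, take $\hat u_-=0$, $\hat u_+=1$ and stop. Otherwise, center $i$ accepts observation $j\le M$ with probability $K(x_i,X_j)$, independently over pairs. Let $N_i$ be the number it accepts. Let $\tau$ be the largest number of centers accepting one observation, or $1$ if none is accepted. Put $\Delta=\sqrt{\tau\ell/k}$.

2. Let $H_j$ be the fraction of centers with $N_i\ge j$. Let $\mathcal G$ consist of the distributions $G$ on $[0,n]$ with $|H_j^{1/2}-(\int F_j\,dG)^{1/2}|\le\Delta$ for $1\le j\le n$. Set
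$$\hat\lambda=\sup\{y\in[0,n]:G([0,y))\le\alpha_1\text{ for all }G\in\mathcal G\}.$$

3. For $1\le s\le n$ and $u\in\{1/n,\dots,(n-1)/n\}$, each center with $N_i\ge2s$ computes one sign from its first $s$ responses and another from the next $s$. Let $A_{s,u}$ and $B_{s,u}$ be the numbers of agreements and disagreements, divided by $k$.

4. Call $u$ *certified* if
$$\ell(\tau+1+D)\le\tfrac12\delta k\hat\lambda|u-p|\tag{2}$$
and, for some $s$,
$$\big(\sqrt{A_{s,u}}+\Delta\big)^2-\big(\sqrt{B_{s,u}}-\Delta\big)_+^2\le\delta F_{2s}(\hat\lambda)\,\gamma_{s,u}\big(\tfrac{u+p}2\big)^2.\tag{3}$$

5. Let $\hat u_-$ be the largest certified level below $p$, or $0$ if there is none. Let $\hat u_+$ be the smallest certified level above $p$, or $1$ if there is none.

**Output:** $\widehat C(x_i)=[f_{\hat u_-}(x_i),f_{\hat u_+}(x_i)]$ for $i\le k$.

---

The supremum defining $D$ includes unobserved covariate values. It may be replaced by any measurable upper bound that is symmetric in the centers, such as $k$.

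**Theorem 2.1.** *For every $P$, kernel, pilot and fixed list of centers, with probability at least $1-\delta/n$, Algorithm 1 misses at most $(\alpha_1+3\delta)k$ of the values $\theta(x_i)$. If the centers are $X_{n+1}$ and $k-1$ further independent draws from $P_X$, then (1) holds.*

The further draws need no responses. They can be obtained by setting aside half of the sample.

### 2.2 Length

We measure the pilot's error on the probability scale:
$$\mathrm{err}=\sup_{u\in I}\big(\mathbb E[Q_X(f_u(X))-u]^2\big)^{1/2},\qquad I=\big[\tfrac p2,\tfrac{1+p}2\big].$$

For a distribution $\pi$ with compact support in $(0,\infty)$, the Christoffel function at zero is
$$\Lambda_r(\pi)=\min\Big\{\int R^2\,d\pi:\ R\text{ a polynomial of degree at most }r,\ R(0)=1\Big\}.$$
It is unchanged by rescaling, and $\Lambda_0=1$. If $\pi$ is supported in $[1,\kappa]$, the choice $R(w)=(1-2w/(1+\kappa))^r$ gives
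$$\Lambda_r(\pi)\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2r}.\tag{4}$$

**Theorem 2.2.** *Fix $\kappa\ge1$, an integer $r\ge1$ and $0\le\alpha_0<\alpha_1$. There are $c,C>0$, depending only on these numbers and on $p,\alpha$, with the following property. Let the centers be i.i.d. from $P_X$ and independent of the data. Suppose that $m\le\mu(X)\le\kappa m$ almost surely, that the law of $\mu(X)$ has $\Lambda_r\le\alpha_0$, and that*
$$\omega:=\sqrt{m\ell+\ell^2/k}\ \le\ c\min(1,nm)^r.\tag{5}$$
*Then, with probability at least $1-C/n$,*
$$\hat u_+-\hat u_-\le C\Big[\mathrm{err}+\Big(\frac{\ell}{n^2m}+\frac{\ell^2}{kn^2m^2}\Big)^{1/4}+\frac{\ell D}{knm}\Big].\tag{6}$$

The algorithm does not know $m$, $\kappa$ or $r$. If the pilot is Lipschitz in $u$ on $I$ and the right side is small, (6) also bounds the length of the interval.

To bound $D$, take a radial kernel on a subset of $\mathbb R^d$. Its level sets are balls, which have VC dimension at most $d+1$. By the relative deviation inequality (Boucheron et al., 2005), with probability at least $1-1/n$ every ball $B$ contains at most $2kP_X(B)+Cd\ell$ centers. Integrating over the level gives
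$$D\le\min\Big\{k,\ 2k\sup_{z\in\mathcal X}\mu(z)+Cd\ell\Big\}.\tag{7}$$

**On choosing the centers.** Suppose $\sup_z\mu(z)=O(m)$ and $k\ge d/m$ unlabeled covariates are available. Then (6) is $\mathrm{err}+(n^2m)^{-1/4}$, up to logarithms. The other terms are thus the cost of not knowing $P_X$.

### 2.3 Optimality

We state the minimax result for normalized covariates, $\mathcal X=\mathbb S^{d-1}$, with no extra unlabeled data. Fix $\kappa>1$. Let $\mathcal P_K(m)$ be the set of noise laws with $m\le\mu(X)\le\kappa m$ almost surely and $\sup_z\mu(z)\le3\kappa m$. Define
$$L(n,m,d)=\sup_{K\text{ radial}}\ \inf_{\widehat C\text{ valid}}\ \sup_{P\in\mathcal P_K(m)}\mathbb E_P|\widehat C(X_{n+1})|,$$
where an empty supremum is zero. Put
$$\rho=\min\Big\{1,\ (n^2m)^{-1/4}+(n^3m^2)^{-1/4}+\frac{\min(d,n)}{n^2m}\Big\}.$$

**Theorem 2.3.** *Let $\alpha\le1/4$, $d\ge3\log_2n$ and $0<m\le(\log n)^{-2}$. Suppose that either $nm\ge1$ or $(\kappa-1)^2/(\kappa+1)^2<\alpha$. Then, for all large $n$,*
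$$\frac{c\,\rho}{\log^4n}\le L(n,m,d)\le C\rho\log^2n,$$
*with constants depending only on $p,\alpha,\kappa$. Algorithm 1 attains the upper bound.*

## 3 The resolution limit

When $nm<1$, Theorem 2.3 requires the window masses to be nearly equal. Without this requirement, the answer changes.

Consider a sequence of problems with radial kernels on subsets of $\mathbb R^{d_n}$. We say it has *profile $\pi$ at mass $m_n$* if $\mu(X)/m_n$ converges in law to $\pi$ and is bounded away from zero, and $\sup_z\mu(z)/m_n$ is bounded.

**Theorem 3.1.** *Let $\pi$ have compact support in $(0,\infty)$. Let $\alpha\in(0,1)$ differ from all the numbers $\Lambda_j(\pi)$, and set*
$$r=\min\{j:\Lambda_j(\pi)<\alpha\}.$$

*(a) Suppose that $m_n\log n\to0$ and*
$$\frac{n(nm_n)^{2r}}{\log^2n}\to\infty,\qquad\frac{n^2m_n}{\min(d_n,n)\log^2n}\to\infty.$$
*Run Algorithm 1 with half of the sample as centers and $\alpha_1\in(\Lambda_r(\pi),\alpha)$. Then $\hat u_\pm\to p$ in probability along every sequence with profile $\pi$ at mass $m_n$ and $\mathrm{err}\to0$.*

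*(b) Suppose that $n(nm_n)^{2r}\to0$. There are box kernels on the circle for which every sequence of valid intervals has $\liminf\mathbb E|\widehat C(X_{n+1})|>0$ along some sequence of noise laws with profile $\pi$ at mass $m_n$.*

Thus, when $d_n\le\sqrt n$, the resolution limit is
$$m\approx n^{-1-1/(2r)}$$
up to logarithms. For example, let $\pi$ be uniform on $[1,3]$. Expanding in Legendre polynomials gives $\Lambda_1=1/13$ and $\Lambda_2=4/657$. The limit is $n^{-3/2}$ at 90% confidence and $n^{-5/4}$ at 95% confidence.

To see why, note that about $n(nm)^j$ sample points have $j$ neighbors. The data therefore reveal the $j$-th moment of $\mu(X)$ only when this number is large. A law that shares $2j$ moments with $\pi$ can put mass up to $\Lambda_j(\pi)$ at zero. Mass at zero represents isolated points, whose local quantiles are as unpredictable as their responses. Intervals can shrink only when the visible moments force that mass below $\alpha$.

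## 4 Indistinguishable distributions

Each term of $\rho$ comes from a different way of hiding structure. Throughout this section, $\alpha\le1/4$, $m\le(\log n)^{-2}$, and $n$ is large.

The first construction perturbs disjoint windows in random directions. It is the argument of Lee and Barber (2021), applied to quantiles.

**Proposition 4.1 (pairs).** *For $d\ge2$, there is a box kernel for which every valid interval satisfies*
$$\sup_{P\in\mathcal P_K(m)}\mathbb E|\widehat C|\ge c\min\{1,(n^2m)^{-1/4}\}.$$

With overlapping windows, a perturbation can be invisible to pairs of observations. Detecting it then takes three points, such as two responses and the center of a window containing them.

**Proposition 4.2 (triples).** *For $d\ge3\log_2n$, there is a box kernel for which every valid interval satisfies*
$$\sup_{P\in\mathcal P_K(m)}\mathbb E|\widehat C|\ge\frac{c}{\sqrt{\log n}}\min\{1,(n^3m^2)^{-1/4}\}.$$

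Finally, points of total probability $1/(20n)$ are unlikely to be sampled. They still move most local quantiles if each lies in many windows. The uniform law on the sphere has no such hubs, but in high dimension it cannot be distinguished from a law that does.

**Proposition 4.3 (hubs).** *Let $d\ge\sqrt n\log^3n$ and $m\ge n^{-2}$. Let $P$ be the noise law with $X$ uniform on $\mathbb S^{d-1}$, and let $K$ be the box kernel with window mass $m$. Every valid interval satisfies*
$$\mathbb E_P|\widehat C|\ge c\min\Big\{1,\frac{\min(d,n)}{n^2m\log^2n}\Big\}.$$

Together with Theorem 3.1(a), this shows that the resolution limit at this one distribution is $d/n^2$, up to logarithms, for $\sqrt n\log^3n\le d\le n$. Even a valid procedure designed for this $P$ can do no better.

## 5 Discussion

The number of observations in a window governs inference at a fixed point. At a random point, distribution-free inference reaches polynomially finer resolutions, and its limit is set by collisions, hubs and isolated points.

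The results have several limitations. The upper and lower bounds differ by logarithms. Except for Proposition 4.3, the lower bounds are worst-case over bandwidths and covariate distributions, and particular designs can be easier. The limit at the uniform law for $\log n\ll d\ll\sqrt n$ remains open. Finally, we have not tuned the constants or tested the algorithm numerically, and a sharp bound on $D$ may be expensive to compute.

## Appendix A: Deferred proofs

Constants $c,C$ may change from line to line.

**Lemma A.1.** *Let $S_1,\dots,S_k\in[0,1]$ be functions of finitely many independent random elements, each of which enters at most $t$ of the $S_i$. Then $T=k^{-1}\sum_iS_i$ satisfies*
$$\mathbb P\{|\sqrt T-\sqrt{\mathbb ET}|>\sqrt{t\ell/k}\}\le2e^{-\ell}.$$

*Proof.* This is a form of the tail bound of Gavinsky et al. (2015). Finner's (1992) inequality states that $\mathbb E\prod W_i\le\prod(\mathbb EW_i^t)^{1/t}$ for nonnegative functions with this dependence structure. With $b=\mathbb ET$, it gives $\mathbb Ee^{akT/t}\le\exp\{kb(e^a-1)/t\}$ for all real $a$. Chernoff's bound for either tail at $y$ has exponent
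$$\frac kt\Big(y\log\frac yb-y+b\Big)\ge\frac kt(\sqrt y-\sqrt b)^2.\qquad\square$$

**Lemma A.2.** *For $u\in I$, we have $|\gamma_{s,u}(q)|\le C\sqrt s|q-u|$. If $\sqrt s|q-u|\le1$, then also $|\gamma_{s,u}(q)|\ge c\sqrt s|q-u|$.*

*Proof.* Let $V$ be the total variation distance between $\mathrm{Bin}(s,q)$ and $\mathrm{Bin}(s,u)$. By the Neyman–Pearson lemma, the sign maximizes $|\mathbb E_q\phi|$ over $|\phi|\le1$ with $\mathbb E_u\phi=0$. Taking $\phi=1_E-\mathbb P_u(E)$ shows that $|\gamma|\ge V$. Also $|\gamma|\le2V$, and Pinsker's inequality gives the upper bound.

For the lower bound, consider the characteristic function $(1-q+qe^{i\vartheta})^s$ at $\vartheta=1/(2\sqrt s)$. Its squared modulus is at least $15/16$. Its argument has derivative in $q$ equal to $s\sin\vartheta/|1-q+qe^{i\vartheta}|^2$, which lies in $[0.4\sqrt s,0.6\sqrt s]$. Its values at $q$ and $u$ therefore differ by at least $c\sqrt s|q-u|$, and they differ by at most $2V$. $\square$

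**Lemma A.3.** *Given $\kappa$, $r\ge1$ and $0\le\alpha_0<\alpha_1$, there is $c_1\in(0,1)$ such that the following holds. Let $n\ge1/c_1$ and $0<\lambda\le n$. Let $\pi$ be supported in $[1,\kappa]$ with $\Lambda_r(\pi)\le\alpha_0$. If a distribution $G$ on $[0,\infty)$ satisfies*
$$\Big|\Big(\int F_j\,dG\Big)^{1/2}-\Big(\int F_j(\lambda w)\,\pi(dw)\Big)^{1/2}\Big|\le c_1\min(1,\lambda)^r\quad(1\le j\le n),$$
*then $G([0,c_1\lambda))\le\alpha_1$.*

*Proof.* Otherwise there is a sequence of counterexamples with $c_1\to0$. Pass to a subsequence along which $\pi$ converges weakly to some $\pi_\infty$ and $\lambda$ converges in $[0,\infty]$.

We have $\Lambda_r(\pi_\infty)\le\alpha_0$. Indeed, if $\pi_\infty$ has at most $r$ support points, then $\Lambda_r(\pi_\infty)=0$. Otherwise its moment matrix of order $r$ is nonsingular, and $\Lambda_r$ is continuous there.

*Case $\lambda\to\infty$.* For $j=\lceil\lambda/2\rceil$, the second integral tends to one. The first is at most $1-\alpha_1+o(1)$, a contradiction.

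*Case $\lambda\to\lambda_\infty\in(0,\infty)$.* Take a weak limit of $G$ on $[0,\infty]$. It gives each $F_j$ the same integral as the law of $\lambda_\infty w$ with $w\sim\pi_\infty$. Letting $j\to\infty$ excludes mass at infinity. Poisson mixtures are identifiable, so the two laws coincide. But only the first has an atom at zero.

*Case $\lambda\to0$.* Let $b_j$ be the moments of $\pi_\infty$. The hypothesis gives $\int F_j\,dG=\lambda^j(b_j+o(1))/j!$ for $0\le j\le2r$. Since $F_j(y)-F_{j+1}(y)=e^{-y}y^j/j!$, the integral $\int e^{-y}(y/\lambda)^j\,dG$ tends to $b_j$ for $j<2r$. For $j=2r$ it is at most $b_{2r}+o(1)$.

Let $R$ attain $\Lambda_r(\pi_\infty)$. The coefficient of degree $2r$ in $R^2$ is nonnegative, so
$$\limsup\int e^{-y}R(y/\lambda)^2\,dG\le\alpha_0.$$
However, $[0,c_1\lambda)$ alone contributes at least $\alpha_1-o(1)$. $\square$

### A.1 Proof of Theorem 2.1

Extend the data to an infinite sequence and ignore the rule for $M>n$, which only enlarges the intervals. The first $M$ observations then form a Poisson process, which we may regard as ordered by independent uniform marks.

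The *degree* of an observation is the number of centers accepting it. The *$t$-trimmed sample* consists of the observations of degree at most $t$.

**Step 1: a good event.** For each $S\subseteq\{1,\dots,k\}$, collect the observations accepted by exactly the centers in $S$. These collections are independent Poisson processes. In the $t$-trimmed sample, each is used by at most $t$ centers.

Apply Lemma A.1, for each $t\le k$, to the trimmed versions of the statistics $H_j$, $A_{s,u}$ and $B_{s,u}$. There are at most $3n^2$ of these. Except with probability $6kn^2e^{-\ell}$, all of them satisfy
$$\big|\sqrt{T^{(t)}}-\sqrt{\mathbb ET^{(t)}}\big|\le\sqrt{t\ell/k}.\tag{8}$$

Let $e(t)$ be the expected number of observations of degree greater than $t$. Let $t^*$ be the least $t\ge1$ with $e(t)\le\ell$. If $t^*>1$, then $\mathbb P(\tau<t^*)=e^{-e(t^*-1)}\le e^{-\ell}$. Hence, with probability at least $1-\delta/n$, both (8) and $e(\tau)\le\ell$ hold.

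Work on this event and take $t$ equal to the observed value of $\tau$. The trimmed statistics are then the ones the algorithm computes.

**Step 2: light windows.** Let $\lambda_i$ be the expected number of $t$-trimmed observations accepted by center $i$. By (8), the empirical distribution of the $\lambda_i$ belongs to $\mathcal G$. So at most $\alpha_1k$ centers have $\lambda_i<\hat\lambda$. Discard them.

**Step 3: hubs.** Given a covariate, reveal its acceptances one center at a time. Once $t+1$ have occurred, the expected number still to come is at most $D$. Therefore
$$\sum_i\Big(\frac n2\mu(x_i)-\lambda_i\Big)=\frac n2\,\mathbb E[\deg\cdot1\{\deg>t\}]\le\ell(t+1+D).$$
If no level is certified, nothing is missed. Otherwise apply (2) to the certified level $u$ closest to $p$. At most $\delta k$ summands exceed $\hat\lambda|u-p|/2$. Discard those centers too.

For any certified $u$, let $q_i$ be the probability that a trimmed response accepted by center $i$ is at most $f_u(x_i)$. At a remaining center, trimming removes at most a fraction $|u-p|/2$ of the window mass. Hence
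$$|q_i-Q_{x_i}(f_u(x_i))|\le|u-p|/2.$$

**Step 4: pilot errors.** Let $u=\hat u_+<1$. If a remaining center has $\theta(x_i)>f_u(x_i)$, then $Q_{x_i}(f_u(x_i))<p$, so $q_i\le(u+p)/2$. Given their number, the trimmed responses at a center are i.i.d. Thus
$$\mathbb EA^{(t)}_{s,u}-\mathbb EB^{(t)}_{s,u}=\frac1k\sum_iF_{2s}(\lambda_i)\gamma_{s,u}(q_i)^2.$$
All terms are nonnegative, and each such center contributes at least $k^{-1}F_{2s}(\hat\lambda)\gamma_{s,u}((u+p)/2)^2>0$. By (8) and (3), there are at most $\delta k$ of them.

For $u=\hat u_->0$, a miss $\theta(x_i)<f_u(x_i)$ implies $q_i\ge(u+p)/2$, and the same count applies. The total is $(\alpha_1+3\delta)k$.

The algorithm treats centers symmetrically. For i.i.d. centers, the probability of missing $\theta(X_{n+1})$ therefore equals the expected fraction missed, which is at most $\alpha_1+3\delta+\delta/n\le\alpha$. $\square$

### A.2 Proof of Theorem 2.2

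We may assume that $n$ is large. We again use the extended sample, since $\mathbb P(M>n)\le e^{-n/6}$. Put $\lambda=nm/2$ and $\lambda_1=\min(1,\lambda)$.

**Step 1: concentration.** By symmetry of $K$, the degree of an observation with covariate $x$ is $\mathrm{Bin}(k,\mu(x))$ after averaging over the centers. There is therefore a deterministic integer $1\le t_0\le\min\{k,C(km+\ell)\}$ with $\mathbb P(\deg>t_0)\le e^{-\ell}$.

By Markov's inequality, with probability at least $1-C/n$, we have $\tau\le t_0$ and the expected number of acceptances removed by $t_0$-trimming, given the centers, is at most one. In that case trimming changes the conditional mean of each statistic by at most $1/k$.

Apply (8) at $t_0$, conditionally on the centers. Then apply Lemma A.1 with $t=1$ to the untrimmed conditional means, which are averages over independent centers. With probability at least $1-C/n$, we obtain
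$$\Delta\le C\omega,\qquad|\sqrt T-\sqrt{\mathbb ET}|\le C\omega\tag{9}$$
for all statistics $T$, where the expectations are now unconditional and untrimmed.

By (5) and (9), every $G\in\mathcal G$ satisfies the hypothesis of Lemma A.3, with $\pi$ the law of $\mu(X)/m$. Hence $\hat\lambda\ge c_1\lambda$.

**Step 2: certification.** For a large constant $C_1$, let
$$\epsilon=C_1\Big[\mathrm{err}+\sqrt{\omega/\lambda}+\frac{\ell D}{k\lambda}\Big].$$
This has the order of the right side of (6), and $\epsilon\ge1/n$. If $\epsilon>\min(p,1-p)/4$, then (6) is trivial. Otherwise, on each side of $p$ there is a grid level $u\in I$ with $\epsilon\le|u-p|\le2\epsilon$. We show that it is certified.

After division by $k$, the left side of (2) is at most $C\omega^2+\ell D/k$, and the right side is at least $c\lambda\epsilon$. Since $\omega^2\le\omega\le\lambda\epsilon^2/C_1^2$, condition (2) holds for large $C_1$.

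For (3), choose
$$s=\max\{1,\lfloor\min(c_1\lambda/2,\epsilon^{-2})\rfloor\}.$$
Then $F_{2s}(\hat\lambda)\ge c\lambda_1^2$ and $F_{2s}(\kappa\lambda)\le C\lambda_1^2$. By Lemma A.2,
$$\mathbb E(A_{s,u}-B_{s,u})\le C\lambda_1^2s\,\mathrm{err}^2,\qquad\mathbb E(A_{s,u}+B_{s,u})\le C\lambda_1^2.$$
Using (9) and $\omega\le\lambda_1$, the left side of (3) is at most $C(\lambda_1^2s\,\mathrm{err}^2+\omega\lambda_1)$. By Lemma A.2 again, the right side is at least $c\lambda_1^2s\epsilon^2$.

The term containing $\mathrm{err}$ is dominated for large $C_1$. For the other term, note that
$$s\epsilon^2\ge c\min\{\max(1,\lambda)\epsilon^2,1\}\ge c\min\{C_1^2\omega/\lambda_1,1\}.$$
This exceeds the required multiple of $\omega/\lambda_1$ when $C_1$ is large and the constant in (5) is small. $\square$

### A.3 Proof of Proposition 4.1

We first record a reduction used for all three propositions. Suppose that a random noise law and a random alternative, with responses in $[0,1]$, satisfy the following:

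1. The two mixture laws of the data and $X_{n+1}$ are within $1/8$ in total variation.
2. Under the alternative, $|\theta(X_{n+1})-p|\ge\epsilon_0$ with probability at least $7/8$.

Under the noise law, a valid interval then contains a point of $[0,1]$ at distance at least $\epsilon_0$ from $p$, with probability at least $3/4-\alpha$. It contains $p$ with probability at least $1-\alpha$. Hence its average expected length is at least $\epsilon_0/4$.

Let $g(y)=1\{y\le p\}-p$. For $|\epsilon|\le1$, the density $1+\epsilon g$ on $[0,1]$ has its $p$-th quantile at distance at least $|\epsilon|p(1-p)/2$ from $p$.

For the proposition, let $X$ be uniform on $J=\lfloor1/m\rfloor$ points, with a bandwidth so small that no window contains two of them. In the alternative, the response density at point $j$ is $1+\epsilon\sigma_jg$, with independent uniform signs $\sigma_j$. With $\sigma'$ an independent copy,
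$$1+\chi^2=\mathbb E\Big(1+\frac{\epsilon^2p(1-p)}J\sum_j\sigma_j\sigma_j'\Big)^n\le\exp\Big(\frac{n^2\epsilon^4}{32J}\Big).$$
Take $\epsilon=c\min\{1,(n^2m)^{-1/4}\}$. $\square$

### A.4 Proof of Proposition 4.2

**Design.** Let $b$ be the least odd integer with $2^b\ge n^2$, so that $b+1\le d$. Let $J=\lfloor1/(2m)\rfloor$. Choose distinct points $o_1,\dots,o_J$ on the sphere, and identify $\mathbb R^b$ with a subspace orthogonal to each. For $\xi\in\{\pm1\}^b$, put
$$x_j(a,\xi)=\cos(a)\,o_j+\sin(a)\,\xi/\sqrt b.$$

Draw independent uniform $v_j\in\{\pm1\}^b$. Group $j$ consists of a *cloud* $\{x_j(a,\xi):\xi\in\{\pm1\}^b\}$ and two *poles* $x_j(3a,\pm v_j)$. Define the angular bandwidth by $\cos h=\cos a\cos3a$, so that $3a\le h\le4a$. Take $a$ so small that no window meets two groups, whatever the $v_j$.

All points of a cloud are neighbors, and the two poles are not. The pole $\pm v_j$ neighbors the cloud point $\xi$ exactly when $\pm\langle\xi,v_j\rangle>0$.

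Fix $0<\eta<\min(1/8,\kappa-1)$. Spread mass $\eta/J$ uniformly on each cloud, and give each pole mass $(1-\eta)/(2J)$. The window mass is $1/(2J)$ at a pole, $(1+\eta)/(2J)$ at a cloud point, and at most $1/J$ anywhere. The noise law with this design thus belongs to $\mathcal P_K(m)$ for large $n$.

**Alternative.** Let $\psi(t)=\sqrt2\sin(\pi t/4)$, which equals $\pm1$ at odd integers. Keep the design, and give the cloud point $(j,\xi)$ the response density
$$1+\epsilon\sigma_j\psi(\langle\xi,v_j\rangle)g,$$
with independent uniform signs $\sigma_j$. The local density at a pole is then $1\pm\epsilon\eta\,\mathbb E\psi(|S_b|)\,g$, where $S_t$ is simple random walk. Conditioning on $S_t$ gives
$$\mathbb E\psi(|S_{t+1}|)=2^{-1/2}\,\mathbb E\psi(|S_t|)+\mathbb P(S_t=0).$$
Hence $\mathbb E\psi(|S_b|)\ge\mathbb P(S_{b-1}=0)\ge c/\sqrt b$. The local quantile at every pole moves by at least $c\epsilon/\sqrt{\log n}$, and the poles carry probability at least $7/8$.

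**Indistinguishability.** For uniform $v$, the product formula for sines gives
$$\mathbb E\,\psi(\langle\xi,v\rangle)\psi(\langle\xi',v\rangle)=\prod_i\cos\frac{\pi(\xi_i-\xi_i')}4-\prod_i\cos\frac{\pi(\xi_i+\xi_i')}4,\tag{10}$$
which vanishes unless $\xi'=\pm\xi$. Two observations in one cloud have $\xi'=\pm\xi$ with probability at most $n^22^{-b}/J=o(1)$. Exclude this event.

Let $n_j$ count the $n+1$ covariates in group $j$. Condition on all covariates, and on $v_j$ whenever $n_j\ge3$. This information has the same law in both experiments, and given it the groups are independent.

If $n_j\le2$, the responses in group $j$ are exactly i.i.d. uniform. Indeed, averaging over $\sigma_j$ removes the linear terms from their joint density. A quadratic term occurs only if both points lie in the cloud. In that case $v_j$ is still uniform, and (10) removes it.

If $n_j\ge3$, the group has $1+\chi^2\le\cosh(n_j\epsilon^2/4)$, so its Kullback–Leibler divergence is at most $n_j^2\epsilon^4/32$. For such groups $n_j^2\le\frac32n_j(n_j-1)(n_j-2)$. The expected total divergence is therefore at most
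$$C\epsilon^4(n+1)^3/J^2\le C\epsilon^4n^3m^2.$$
Take $\epsilon=c\min\{1,(n^3m^2)^{-1/4}\}$, and apply Pinsker's inequality and the reduction in Section A.3. $\square$

### A.5 Proof of Proposition 4.3

Set
$$a=10\sqrt{\log n},\quad\varepsilon=\frac{a^2}d,\quad b=\frac{a^2}{1-\varepsilon^2},\quad\zeta=\frac{b^4}{d^2},\quad N=\frac d{10b^2},\quad J=\Big\lceil\frac{2(n+1)}N\Big\rceil.$$
Then $n\zeta\to0$ and $\zeta N^2=1/100$. For large $n$, also $N\ge\sqrt n$ and $J\le\sqrt n$.

Draw independent uniform unit vectors $v_1,\dots,v_J$. Let $\nu_v$ be the law of $W/\|W\|$, where $W\sim\mathcal N(\pm av_j,(1-\varepsilon)I_d)$ with a uniform label $j$ and a uniform sign.

**Step 1: two Gaussian calculations.** Let $L_v$ be the density of the sign mixture with direction $v$, relative to $\mathcal N(0,I_d)$. Direct integration gives
$$\mathbb E_0L_vL_{v'}=(1-\varepsilon^2)^{-d/2}e^{-\varepsilon b}\cosh(b\langle v,v'\rangle)\le\exp\Big\{\frac{b^2}2\Big(\langle v,v'\rangle^2-\frac1d\Big)+\zeta\Big\}.\tag{11}$$
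Here we used $-\frac d2\log(1-\varepsilon^2)\le\varepsilon b/2$ and $\varepsilon b=b^2(1-\varepsilon^2)/d$.

Next, if $A$ is positive semidefinite with $\|A\|_{\rm op}\le d/4$ and $v$ is uniform, then
$$\mathbb E\exp\{v^\top Av-\operatorname{tr}A/d\}\le\exp(2\|A\|_F^2/d^2).\tag{12}$$
To see this, put $A_0=A-(\operatorname{tr}A/d)I_d$ and write $v=Z/\|Z\|$ for standard Gaussian $Z$. Conditional Jensen's inequality bounds the left side by $\mathbb E\exp(Z^\top A_0Z/d)$. Now use $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$.

**Step 2: $\nu_v$ looks uniform.** Draw $n+1$ points. Let $\mathcal E$ be the event that each label occurs at most $N$ times and that $\langle v_i,v_j\rangle^2\le1/J$ for $i\ne j$. Binomial and spherical cap bounds give
$$\mathbb P(\mathcal E^c)\le Je^{-N/6}+2J^2e^{-d/(2J)}=o(1).$$

Let $\widetilde L$ be the likelihood ratio of the $n+1$ Gaussian vectors, multiplied by $1_{\mathcal E}$ and averaged over labels and directions. To compute its second moment, take an independent copy of the labels and directions. Let $n_{ij}$ count the points with label $i$ in the first copy and $j$ in the second.

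Apply (11), drop the restriction on the second set of directions, and integrate each $v_j'$ using (12) with
$$A_j=\frac{b^2}2\sum_in_{ij}v_iv_i^\top.$$
The remaining restrictions give $\|A_j\|_{\rm op}\le d/20$ and $\|A_j\|_F^2\le\frac{b^4}2\sum_in_{ij}^2$. Therefore
$$\mathbb E_0\widetilde L^2\le e^{(n+1)\zeta}\,\mathbb E\exp\Big\{\zeta\sum_{i,j}\min(n_{ij},N)^2\Big\}.$$

The $n_{ij}$ are multinomial and hence negatively associated (Joag-Dev and Proschan, 1983). So the expectation of a product of nonnegative increasing functions of them is at most the product of the expectations. Using $e^x\le1+2x$ on $[0,1]$, we get
$$\mathbb E_0\widetilde L^2\le\exp\Big\{3\zeta(n+1)+\frac{2\zeta(n+1)^2}{J^2}\Big\}\le e^{1/200}+o(1).$$
Since $\mathbb E_0\widetilde L=1-o(1)$, the mixture law of the $n+1$ covariates is within $0.04+o(1)$ of the uniform product law in total variation.

**Step 3: windows remain light.** Let $X,X'$ be two draws from $\nu_v$, and average over $v$. If their labels differ, they are independent and uniform, so they are neighbors with probability $m$.

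If their labels agree, (11) and (12) show that their joint law has $\chi^2$ divergence at most $C\zeta$ from the uniform product law. By Cauchy–Schwarz, they are then neighbors with probability at most $m+C\sqrt{\zeta m}$. Thus
$$\mathbb EK(X,X')\le m+C\sqrt{\zeta m}/J\le m+C\sqrt m/n\le Cm.$$
By Markov's inequality, the window of $X$ has $\nu_v$-mass at most $Cm$ with probability at least $0.9$.

**Step 4: add the hubs.** Start from the noise law with design $\nu_v$. Mix in total probability $\eta=1/(20(n+1))$, spread equally over the points $\pm v_j$, with response $0$. This adds at most $0.05$ to the total variation distance.

By the cap bound, points with inner product at least $2\sqrt{\log n/d}$ are neighbors. With probability $1-o(1)$, we have $\langle W,\pm v_j\rangle\ge a/2$ for the label and sign of $W$, and $\|W\|\le2\sqrt d$. The test window then contains a hub.

With probability at least $7/8$, the local law is therefore $w\delta_0+(1-w)\mathrm{Unif}[0,1]$, where
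$$w\ge\frac{\eta/(2J)}{\eta/(2J)+Cm}\ge c\min\Big\{1,\frac{\min(d,n)}{n^2m\log^2n}\Big\}.$$
Its $p$-th quantile is at most $p-wp(1-p)$. The reduction in Section A.3 completes the proof. $\square$

### A.6 Proof of Theorem 2.3

For the upper bound, use half of the sample as centers and take $f_u(x)=u$, so that $\mathrm{err}=0$. Then $\ell\asymp\log n$ and $\omega\to0$.

If $nm\ge1$, use (4) to choose a fixed $r$ with $\Lambda_r\le\alpha/4$, and take $\alpha_1=\alpha/2$. Condition (5) holds for large $n$. If $nm<1$, take $r=1$ and $\alpha_1$ strictly between $(\kappa-1)^2/(\kappa+1)^2$ and $\alpha$. If (5) fails in this case, then $\rho\sqrt{\log n}\ge c$ and the claim is trivial. In all other cases, (6) and (7) give the bound. The exceptional event contributes at most $C/n\le C\rho$.

For the lower bound, Propositions 4.1 and 4.2 give the first two terms. If $m<n^{-2}$, the first already has order one. Otherwise Proposition 4.3 gives the third when $d\ge\sqrt n\log^3n$. For smaller $d$,
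$$\min\{1,d/(n^2m)\}\le\log^3n\cdot\min\{1,(n^3m^2)^{-1/4}\},$$
so Proposition 4.2 suffices. $\square$

### A.7 Proof of Theorem 3.1

(a) Choose $\alpha_0\in(\Lambda_r(\pi),\alpha_1)$. The optimal polynomial for $\pi$ shows that the law of $\mu(X)$ eventually has $\Lambda_r\le\alpha_0$. The hypotheses give $\omega/\min(1,nm_n)^r\to0$. By (7), the right side of (6) tends to zero in probability.

(b) Write $m=m_n$, and fix $t$ with $\alpha<t<\Lambda_{r-1}(\pi)$.

**Step 1: a second profile.** We construct a finitely supported distribution $\pi'$ on $[0,\infty)$ that has mass $t$ at zero and the same moments as $\pi$ through order $2r-1$. The construction is Gaussian quadrature.

Define $\mathcal L(R)=\int R\,d\pi-tR(0)$. Since $\Lambda_{r-1}(\pi)>0$, the law $\pi$ has at least $r$ support points. Together with $t<\Lambda_{r-1}(\pi)$, this gives $\mathcal L(R^2)>0$ and $\mathcal L(wR^2)>0$ for every nonzero polynomial $R(w)$ of degree less than $r$.

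Give these polynomials the inner product $\langle R,S\rangle=\mathcal L(RS)$. The operator $T$ defined by $\langle TR,S\rangle=\mathcal L(wRS)$ is positive definite, and $T^j1=w^j$ for $j<r$. Hence $\langle T^j1,1\rangle=\mathcal L(w^j)$ for $j\le2r-1$. Let $\pi'$ be $t\delta_0$ plus the spectral measure of $T$ at the vector $1$.

**Step 2: two random populations.** Choose $h$ so small that the circle contains at least $2n^3+C/m$ sites more than $2h$ apart, for a large constant $C$.

For $\varpi\in\{\pi,\pi'\}$, draw a Poisson process $(w_i)$ on $(0,\infty)$ with intensity $\varpi(dw)/(mw)$. Create atoms of weights $mw_i$, each with a uniform response distribution. For $\pi'$, add $n^3$ *isolated* atoms of weight $t/n^3$. Each isolated atom has a fixed response, drawn independently from $\mathrm{Unif}[0,1]$.

Place all atoms at distinct uniformly chosen sites, and normalize the weights. With probability tending to one there are enough sites. The total weight has mean one and variance $O(m)$, so it tends to one. The population built from $\pi$ is a noise law whose profile converges to $\pi$ in probability.

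**Step 3: the samples are indistinguishable.** From each population, take a Poisson sample with intensity $2n$ times the unnormalized weights. Except with probability $O(1/n)$, no isolated atom is sampled twice. Up to this error, the numbers of sites sampled exactly $j=1,2,\dots$ times are independent Poisson variables with means
$$b_j(\varpi)=2n\int e^{-2nmw}\frac{(2nmw)^{j-1}}{j!}\,\varpi(dw),$$
where $0^0=1$. Expand the exponential. The supports are bounded, $nm\to0$, and the moments agree through order $2r-1$. Hence
$$\sum_j|b_j(\pi)-b_j(\pi')|\le Cn(nm)^{2r}\to0.$$
This sum bounds the total variation distance between the two collections of counts. Given the counts, in both experiments the sites are uniformly placed and the responses are i.i.d. uniform.

With probability tending to one, each Poisson sample contains at least $n+1$ points. Selecting $n+1$ of them at random shows that the two mixture laws of $(X_i,Y_i)_{i\le n+1}$ are $o(1)$ apart.

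**Step 4: conclusion.** As in Medarametla and Candès (2021), we turn coverage into prediction. Under $\pi'$, the test point is isolated with probability $t+o(1)$, and then $\theta(X_{n+1})=Y_{n+1}$. Validity gives
$$\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\}\ge t-\alpha-o(1).$$
By Step 3, the same holds under $\pi$, where the left side equals the average of $\mathbb E|\widehat C(X_{n+1})|$ over populations. Since $|\widehat C|\le1$, we may discard a set of atypical populations of vanishing probability. We can then select a deterministic sequence with profile $\pi$ and expected length at least $t-\alpha-o(1)$. $\square$
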